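\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,framed,cite}
\newtheorem{theorem}{{\bf Theorem}}
\newtheorem{lemma}{{\bf Lemma}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\VarD}{\mathrm{VarD}}
\newcommand{\Aave}{A^{\mathrm{ave}}}
\newcommand{\Tmon}{T^{\mathrm{mon}}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Sharp Age-Delay Tradeoffs in Preemptive Multi-Server Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a lossless status update system with $M$ preemptive servers, whose designer chooses the scheduling policy and a service time distribution of given mean. Talak and Modiano showed that the delay variance diverges as the average age of information approaches its minimum. We determine the asymptotic cost of keeping the age within $\eps$ of that minimum, for every $M$ and every stable load. Updates follow a renewal process with finite variance, a preempted packet may resume on any server, and zero service times are allowed. For each $q\ge1$, the least $q$th moment of delay is asymptotic to a constant times $\eps^{1-q}$, and the variance behaves like the second moment. The constant is the value of a Poisson problem with no age constraint, so the generation process enters only through its rate. In two cases we find the constant explicitly. The best exponential decay rate of the delay is asymptotically linear in $\eps$, with a slope given by a scalar equation. Among monotone policies, the least mean number of packets in the system tends to the $\tau$ for which $\E[\min(\mathrm{Poisson}(\tau),M)]$ equals the offered load.
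\end{abstract}

\section{Introduction}
A stream of status updates often has two users. A controller needs the newest measurement, while a log or an estimator needs all of them. The first user is served well when the age of information (AoI), the age of the newest delivered update, is small~\cite{kaul,survey}. The second is served well when packet delays are small.

With exponential service, preemptive last come first served scheduling (LCFSp) minimizes both age and mean delay on parallel servers~\cite{bedewy}. Other service time distributions behave differently. Variable service can lower the age~\cite{determinacy}, and preemption rules that exploit this are studied in~\cite{champati,li}. Exact age distributions are also known for multi-server loss systems~\cite{akar}. A system that may discard stale packets, however, does not pay for their delay.

Talak and Modiano~\cite{TM} considered $M$ servers that must deliver every packet, and let the designer choose the service time distribution. Their main result~\cite[Theorem~2]{TM} identifies the minimum average age and shows that the delay variance diverges as this minimum is approached. It gives no rate of divergence, and it does not show how the number of servers matters.

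That theorem also asserts that the mean delay diverges under Poisson generation. This assertion does not hold when preempted packets resume their service. Its proof uses first come first served (FCFS) delay formulas, whereas the M/G/1 LCFSp queue has mean delay $1/(\mu-\lambda)$ for every service time distribution~\cite{kelly}. We are left with a quantitative question.

\emph{How much delay does near-minimum age cost in an $M$ server system, and how does the cost depend on $M$ and on the generation process?}

Our answer rests on the following observation. \emph{Near the minimum age, almost all the work is carried by a small fraction of the packets. These rare packets form a nearly Poisson stream, and the delay is decided by how they share the $M$ servers.} That a thinned renewal process is nearly Poisson is classical~\cite{renyi}. The difficulty is to use this uniformly over all policies and all service time distributions, including those spread over many time scales.

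The resulting Poisson problem is connected to scheduling theory. For one server with load $\rho$, Wierman, Harchol-Balter, and Osogami~\cite{who} proved that the mean number of jobs is at least $\log\frac1{1-\rho}$, whatever the job size distribution; see also~\cite{scully}. For several servers, shortest remaining processing time scheduling is optimal in heavy traffic under a tail condition~\cite{srptk}, but it can be improved at every load~\cite{sek}. Lower bounds that depend on the size distribution are given in~\cite{wang}. We know of no earlier multi-server counterpart of the bound in~\cite{who} that is tight over distributions.

\subsection{Contributions}
We work in the preemptive model of Section~\ref{sec:model}. It covers the whole stability region $\lambda<M\mu$, where~\cite{TM} assumes $\lambda<\mu$. The age is required to be within $\eps$ of its minimum.

First, we prove that every optimal delay moment of order $q\ge1$, and the optimal delay variance, has a limit after scaling. The limit is the same for all renewal processes with a given rate and finite variance. We characterize it as the value of a Poisson problem, bound it, and find its asymptotics for large $M$. We do not obtain a closed form for it over all policies.

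Second, we find the limiting mean delay exactly over \emph{monotone} policies, those under which extra work never makes a packet leave earlier. This gives a tight $M$ server version of the bound in~\cite{who} for such policies. When $\lambda\le\mu$, non-monotone policies can improve on this limit by at most $4.1\%$ with two servers and $0.22\%$ with three.

Third, we find the exact asymptotics of the best exponential decay rate of the delay, over all policies and for every $M$.

\subsection{Organization}
Section~\ref{sec:model} gives the model and Section~\ref{sec:tradeoff} the results. Sections~\ref{sec:mon} and~\ref{sec:poisson} treat two special cases, monotone policies and Poisson generation. Section~\ref{sec:general} completes the proof for the general system, and Section~\ref{sec:conclusion} concludes.

\section{System Model}
\label{sec:model}
Packets $1,2,\ldots$ are generated at times $t_1<t_2<\cdots$ and enter a system that is empty at $t_0=0$. The gaps $X_i=t_{i+1}-t_i$ are i.i.d.\ copies of $X>0$, with $\E[X]=1/\lambda$ and $\E[X^2]<\infty$. The service times $S_i$ are i.i.d.\ copies of $S\ge0$, independent of the gaps, with $\E[S]=1/\mu$. There are $M<\infty$ servers, and
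\[
\rho=\lambda/\mu<M .
\]

A \emph{policy} gives each packet present a service rate in $[0,1]$, with total rate at most $M$. Packet $i$ leaves when its attained service reaches $S_i$. Thus preemption loses no work, a packet may change servers, and a packet with $S_i=0$ leaves at once. No packet is dropped. Policies are causal and may randomize. They know the distributions, but learn a service time only by completing it. A \emph{design} is a distribution $F_S$ with mean $1/\mu$ together with a policy.

We write $N(t)$ for the number of packets present and $\Pi(t)$ for the number generated in $(0,t]$. A policy is \emph{work conserving} if its total rate is always $\min(N(t),M)$. A deterministic policy is \emph{monotone} if inserting packets or increasing service times never makes a packet leave earlier. FCFS, LCFSp, processor sharing, and least attained service first are monotone (Appendix~\ref{app:mon}).

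\subsection{Delay and Age of Information}
Let $D_i$ be the time that packet $i$ spends in the system, and let $\hat D_n$ be the delay of a packet chosen uniformly from the first $n$. For real $q\ge1$, put
\begin{align*}
L_q&=\limsup_{n}\E[\hat D_n^q],\qquad
\VarD=\limsup_n \mathrm{Var}(\hat D_n),\\
\gamma&=\liminf_{d\to\infty}\,-\frac1d\log\limsup_n\PP[\hat D_n>d].
\end{align*}
So $L_1$ is the mean delay and $\gamma$ is the decay rate of the delay tail. A variance is infinite when the second moment is.

The age $A(t)$ is $t$ minus the largest generation time among the packets delivered by time $t$, with $A(t)=t$ before the first delivery. As in~\cite{TM},
\[
\Aave=\limsup_{H\to\infty}\frac1H\,\E\!\int_0^H\! A(t)\,dt,\qquad
A_{\min}=\frac{\E[X^2]}{2\E[X]}.
\]

\section{Age-Delay Tradeoff}
\label{sec:tradeoff}
For $\eps>0$, call a design \emph{$\eps$-fresh} if $\Aave\le A_{\min}+\eps$. Optimizing over $\eps$-fresh designs, define
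\[
T_q(\eps)=\inf L_q,\quad V(\eps)=\inf\VarD,\quad \Gamma(\eps)=\sup\gamma .
\]
The functions $T_1$ and $V$ are the two tradeoff curves of~\cite{TM}. Let $\Tmon(\eps)$ be $T_1(\eps)$ with the policy required to be monotone.

Three constants describe these curves. The first is
\[
c_q=c_q(M,\rho)=\inf \mu^qL_q ,
\]
where generation is \emph{Poisson} with rate $\lambda$ and the infimum is over all designs, with \emph{no age constraint}. For the other two, let $\Poi(t)$ be a Poisson variable of mean $t$, and put
\[
g(t)=\E[\min(\Poi(t),M)],\qquad Q(t)=t-g(t).
\]
Since $g'(t)=\PP[\Poi(t)<M]$, the function $g$ is concave and increases from $0$ to $M$. Let $\tau$ and $\zeta$ be the unique positive solutions of
\[
g(\tau)=\rho,\qquad e^{\rho\zeta/M}=1+\zeta .
\]

\begin{framed}
\begin{theorem}
\label{thm:main}
In the $M$ server system of Section~\ref{sec:model}, the following hold as $\eps\downarrow0$.
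\begin{enumerate}
\item For every real $q\ge1$,
\[
T_q(\eps)\sim\frac{c_q}{\mu^q(\lambda\eps)^{q-1}},\qquad
V(\eps)\sim\frac{c_2}{\lambda\mu^2\eps}.
\]
\item $\tau/\lambda-O(\eps)\le\Tmon(\eps)\le\tau/\lambda$.
\item $\Gamma(\eps)\sim\zeta\lambda^2\eps$.
\end{enumerate}
If generation is Poisson, then $T_1(\eps)=c_1/\mu$ and $\Tmon(\eps)=\tau/\lambda$ for every $\eps>0$.
\end{theorem}
\end{framed}

Under Poisson generation, then, an age constraint costs nothing in mean delay, for any number of servers. For $M=1$ we have $\tau=\log\frac1{1-\rho}$, the expression in~\cite{who}. For $M=2$, $\tau$ solves $(2+\tau)e^{-\tau}=2-\rho$. The next result locates the constants $c_q$.

\begin{framed}
\begin{theorem}
\label{thm:const}
For $q\ge1$ and $0<\rho<M$:
\begin{enumerate}
\item $(1+Q(\rho)/\rho)^q\le c_q<\infty$.
\item $1-(1-\rho/\tau)\,\PP[\Poi(\tau)\ge M]\le \rho c_1/\tau\le1$.
\item For fixed $q$ and $\rho$, as $M\to\infty$,
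\[
c_q-1\sim q\,e^{-\rho}\rho^M/(M+1)!\,.
\]
\end{enumerate}
\end{theorem}
\end{framed}

The gap in part 2 increases with $\rho$. At $\rho=1$ it is below $4.1\%$, $0.22\%$, and $0.01\%$ for $M=2,3,4$. Part 3 shows that a few servers bring the variance close to $1/(\lambda\mu^2\eps)$, after which more servers barely help. The tail keeps improving, since $\zeta\to\infty$ as $M\to\infty$.

Two lemmas are used throughout. The first translates the age constraint into conditions on $F_S$. Put
\[
p_\eps=\frac{\lambda\eps}{1+\lambda\eps},\qquad a_x=\lambda\E[\min(X,x)],
\]
and note that $a_x\uparrow1$ as $x\to\infty$.

\begin{framed}
\begin{lemma}
\label{lem:age}
(a) Every design with $\PP[S>0]\le p_\eps$ is $\eps$-fresh.

(b) Every $\eps$-fresh design satisfies, for all $x>0$,
\[
\PP[S>x]\le\frac{\lambda\eps}{a_x},\qquad \E[S;S\le x]\le\frac{x\lambda\eps}{a_x}.
\]

(c) As $\eps\downarrow0$, $\VarD\ge(1-o(1))L_2-2$, uniformly over $\eps$-fresh designs.
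\end{lemma}
\end{framed}
\begin{IEEEproof}
See Appendix~\ref{app:age}.
\end{IEEEproof}

\begin{framed}
\begin{lemma}
\label{lem:bounded}
Suppose that $S\le b$, $\lambda\E[S]\le r_1<M$, and $\lambda b\ge r_0>0$. There are functions $G_i$ of the generation and service times such that $D_i\le G_i$ under every work conserving policy, and
\[
\PP[G_i>bu]\le Ce^{-u/C}\quad(u\ge0).
\]
Here $C$ depends only on $M,r_0,r_1$, and $\lambda^2\E[X^2]$. The same $G_i$ bounds $D_i$ if any two service times are reset to values in $[0,b]$. For a two-sided input, one $G_i$ serves for all starting times before $t_i$.
\end{lemma}
\end{framed}
\begin{IEEEproof}
See Appendix~\ref{app:bounded}.
\end{IEEEproof}

\section{Monotone Policies}
\label{sec:mon}
Here we prove the statements of Theorem~\ref{thm:main} about $\Tmon$. To keep up with the load, $\min(N,M)$ must average at least $\rho$. We show that monotonicity makes $N$ essentially at least as variable as a Poisson variable, and then construct designs for which $N$ is nearly Poisson.

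\subsection{Lower Bound}
Random variables are \emph{associated} if any two bounded increasing functions of them have nonnegative covariance. Increasing functions of independent variables are associated~\cite{epw}. So are functions of a Poisson process that increase when points are added, by the Harris--FKG inequality~\cite[Theorem~20.4]{last}. The next lemma is a Poisson form of a known comparison between associated and independent sums~\cite{denuit}.

\begin{framed}
\begin{lemma}
\label{lem:assoc}
If $N$ is a finite sum of associated indicators, each of mean at most $p$, then
\[
\E[\min(N,M)]\le g(\E[N])+p\,\E[N]/2 .
\]
\end{lemma}
\end{framed}
\begin{IEEEproof}
Replace the indicators, one at a time, by independent Poisson variables with the same means. Let $I$ be the current indicator, $w=\E[I]$, and $Z$ the sum of the other terms. Adding $I$ to $Z$ raises $\E[\min(Z,M)]$ by $\E[I;Z<M]$, which is at most $w\PP[Z<M]$ by association. Adding an independent $\Poi(w)$ raises it by at least
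\[
(1-e^{-w})\PP[Z<M]\ge w\PP[Z<M]-w^2/2 .
\]
The losses $w^2/2$ sum to at most $p\E[N]/2$.
\end{IEEEproof}

\begin{framed}
\begin{lemma}
\label{lem:monlower}
Uniformly over $\eps$-fresh designs with monotone policies, $\lambda L_1\ge\tau-O(\eps)$. Under Poisson generation, every design with a monotone policy has $\lambda L_1\ge\tau$.
\end{lemma}
\end{framed}
\begin{IEEEproof}
We may assume $\lambda L_1\le\tau$. Let $N'(t)$ count the packets $i\le n$ that have $S_i>1$ and are present at time $t$. Given the generation times, its summands are increasing functions of the independent service times. Their means are at most $p=\PP[S>1]$, which is $O(\eps)$ by Lemma~\ref{lem:age}.

Apply Lemma~\ref{lem:assoc} conditionally. Then average over the generation times and over $t\in[0,H]$, where $H=n/\lambda$. As $g$ is increasing and concave, and $\int_0^HN'\,dt\le\sum_{i\le n}D_i$, we get
\[
\frac1H\int_0^H\E[\min(N',M)]\,dt\le g(\lambda\E[\hat D_n])+\frac p2\lambda\E[\hat D_n].
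\]
The counted packets are served at total rate at most $\min(N',M)$. The left side is therefore at least
\[
\frac\lambda n\sum_{i\le n}\E[S_i;\ S_i>1,\ t_i+D_i\le H].
\]
By the law of large numbers and $L_1<\infty$, the average of $\PP[t_i+D_i>H]$ over $i\le n$ tends to $0$. By uniform integrability the last display tends to $\lambda\E[S;S>1]=\rho-O(\eps)$. Hence
\[
g'(\tau)(\tau-\lambda L_1)\le g(\tau)-g(\lambda L_1)\le O(\eps).
\]

Now let generation be Poisson. Cut $[0,t]$ into cells of length $h$. For each cell, take the indicator that some packet generated in it is present at time $t$. These indicators increase when marked points are added to the input, and their means are at most $\lambda h$. Applying Lemma~\ref{lem:assoc} and letting $h\to0$ gives
\begin{equation}
\label{eq:poissonbound}
\E[\min(N(t),M)]\le g(\E[N(t)]).
\end{equation}
Average this over $[0,H]$ with $H=(1-\eta)n/\lambda$, where $0<\eta<1$. As above, the left side has lower limit at least $\rho$. Also
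\[
\int_0^H\E[N(t)]\,dt\le n\E[\hat D_n]+H\,\E[(\Pi(H)-n)^+],
\]
and the last term tends to $0$. Thus $\rho\le g(\lambda L_1/(1-\eta))$. Let $\eta\downarrow0$.
\end{IEEEproof}

\subsection{Attaining the Bound}
We use a multilevel policy of the type studied in~\cite{kleinrock}, with levels that operate on widely separated time scales.

\begin{framed}
\begin{lemma}
\label{lem:monupper}
For every $\eps>0$, $\Tmon(\eps)\le\tau/\lambda$.
\end{lemma}
\end{framed}
\begin{IEEEproof}
Fix a large integer $K$ and let $\delta=\rho/K$. Take $p_1=\min(p_\eps,\delta)$. The numbers $0<p_k\le p_{k-1}/2$, $2\le k\le K$, will be chosen in turn. With $U_i$ i.i.d.\ uniform on $(0,1)$, put
\[
\ell_k=\frac{\delta}{\lambda p_k},\quad b_k=\sum_{j\le k}\ell_j,\quad
S_i^k=\sum_{j\le k}\ell_j\I_{\{U_i<p_j\}}.
\]
Then $\lambda b_k\ge1$ and $\lambda p_kb_k\le2\delta$. The service time $S_i^K$ has mean $1/\mu$, and by Lemma~\ref{lem:age}(a) it gives an $\eps$-fresh design.

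A packet is at \emph{level} $k$ while its attained service lies in $[b_{k-1},b_k)$. Rank the packets by level, lowest first, and within a level by generation time. Serve the first $\min(N,M)$ of them. This policy is work conserving and monotone (Appendix~\ref{app:mon}). Work at levels above $k$ does not affect levels $1,\ldots,k$. Below, constants $C$ depend only on $M$, $\rho$, and the law of $X$.

\emph{Step 1: a stationary version.}
Extend the input to a time-stationary marked renewal process on the line. It is ergodic under time shifts. Write $\E^0$ for its Palm expectation, under which $t_0=0$~\cite{bb}. Following Loynes~\cite{loynes}, start the system empty at time $-u$ with service times $S_i^k$, and let $u\to\infty$. By monotonicity, the delay of packet $i$ increases to a limit $D_i^k$. This limit obeys the bound of Lemma~\ref{lem:bounded} with $b=b_k$. Put $D_i^0=0$. Then $D_i^k\ge D_i^{k-1}$, with equality unless $U_i<p_k$. Define the stationary processes
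\begin{align*}
Z_k(t)&=\#\{i:\ t_i+D_i^{k-1}\le t<t_i+D_i^k\},\\
N_k(t)&=Z_1(t)+\cdots+Z_k(t).
\end{align*}
We claim that
\begin{equation}
\label{eq:balance}
\lambda L_1\le\E[N_K],\qquad \E[\min(N_K,M)]\le\rho .
\end{equation}
The first bound follows from $D_i\le D_i^K$ and Little's law. For the second, a work conserving system started empty at time $0$ satisfies $\int_0^u\E[\min(N(t),M)]\,dt\le\rho u$, and the integrand increases to $\E[\min(N_K,M)]$.

\emph{Step 2: each level is nearly Poisson.}
Conditioning on $U_i<p_k$ amounts to resetting $S_i^k$ to $b_k$. Let $G$ be the bound of Lemma~\ref{lem:bounded} for packet $0$. Little's law gives
\[
\E[Z_k]\le\lambda p_k\E^0[G]\le C\delta .
\]
Packets $0$ and $j\ge1$ can be at level $k$ together only if $U_0,U_j<p_k$, and then for a time at most $(D_0^k-t_j)^+$. Little's law for pairs therefore gives
\begin{align*}
\E[Z_k(Z_k-1)]&\le2\lambda p_k^2\,\E^0\Big[\sum_{j\ge1}(G-t_j)^+\Big]\\
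&\le2\lambda p_k^2\,\E^0[G\,\Pi(G)].
\end{align*}
A renewal process satisfies $\|\Pi(u)\|_2\le C(1+\lambda u)$. By Cauchy--Schwarz, $\E^0[G\,\Pi(G)]$ is at most
\[
\sum_{m\ge1}mb_k\|\Pi(mb_k)\|_2\,\PP^0[G>(m-1)b_k]^{1/2}\le C\lambda b_k^2 .
\]
Thus $\E[Z_k(Z_k-1)]\le C\delta^2$. This bounds both $\PP[Z_k\ge2]$ and $\E[Z_k]-\PP[Z_k=1]$. So the law of $Z_k$ is within $C\delta^2$ of $\Poi(\E[Z_k])$ in total variation.

\emph{Step 3: the levels are nearly independent.}
Fix $p_1,\ldots,p_{k-1}$. This fixes the ergodic process $N_{k-1}$. The process $Z_k$ jumps during $[0,u]$ with probability at most $2\lambda p_ku$. Average the product of $\I_{\{N_{k-1}(t)=m\}}$ and $\I_{\{Z_k(t)=l\}}$ over $[0,u]$, and replace $Z_k(t)$ by $Z_k(0)$. This shows that the covariance of the two indicators has absolute value at most
\[
2\lambda p_ku+\E\Big|\frac1u\int_0^u\I_{\{N_{k-1}(t)=m\}}dt-\PP[N_{k-1}=m]\Big|.
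\]
The second term does not involve $p_k$, and it tends to $0$ as $u\to\infty$ by the ergodic theorem. So the covariance tends to $0$ as $p_k\downarrow0$. Up to probability $C\delta^2$, only $l\in\{0,1\}$ and a fixed finite set of values $m$ occur. We can therefore choose $p_k$ so that the law of $(N_{k-1},Z_k)$ is within $C\delta^2$ of the product of its marginals.

By induction, $N_K$ is within $CK\delta^2=C\rho^2/K$ of $\Poi(\E[N_K])$ in total variation. With~\eqref{eq:balance} this gives $g(\lambda L_1)\le\rho+C/K$. Let $K\to\infty$.
\end{IEEEproof}

\section{Poisson Update Generation}
\label{sec:poisson}
We now allow all policies, take generation to be Poisson, and remove the age constraint. For $0<r<M$, let $\kappa_q(r)$ be the infimum of $L_q$ when the generation rate is $1$ and $\E[S]=r$. It is finite by Lemma~\ref{lem:bounded}. By rescaling time, the infimum at generation rate $\Lambda$ and load $r$ is $\Lambda^{-q}\kappa_q(r)$. In particular $c_q=\kappa_q(\rho)/\rho^q$.

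\subsection{Continuity in the Load}
We will build policies by \emph{emulation}. The scheduler runs a given policy on a virtual input, which contains a copy of each real packet and possibly some dummy packets. A copy enters no earlier than its real packet. Each real packet, while present, is served at least at the rate of its copy. Any capacity left over goes to real packets, oldest first.

The resulting policy is work conserving. A real packet whose service time is at most that of its copy leaves no later than the copy. Since a real packet is never behind its copy, its service time is known by the time the copy has received that much service. This will make our emulations implementable without advance knowledge of service times.

\begin{framed}
\begin{lemma}
\label{lem:cont}
The function $\kappa_q$ is nondecreasing and continuous on $(0,M)$. As $\delta\downarrow0$, there are designs at rate $1$ with bounded service times of mean $r+\delta$ and $L_q\le\kappa_q(r)+o(1)$.
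\end{lemma}
\end{framed}
\begin{IEEEproof}
For monotonicity, shrink all service times by a common factor and emulate the original design.

Now let $r$ and $r+\delta$ lie in a compact subinterval of $(0,M)$, with $0<\delta<1$. Constants depend only on this interval, $q$, and $M$. Take a design of mean $r$ whose $q$th delay moment is $J\le\kappa_q(r)+\delta$. Write $S=s(U)$, with $s$ nonincreasing and $U$ uniform on $(0,1)$. For $\eta\in(0,1)$, put
\[
\bar s(\eta)=\frac1\eta\int_0^\eta s(u)\,du,\qquad b=\bar s(\eta)+\frac\delta\eta .
\]
Let $S'=b$ if $U\le\eta$, and $S'=S$ otherwise. Then $S'\le b$ and $\E[S']=r+\delta$.

With real service times $S'$, emulate the original design. A packet with $U>\eta$ has a copy of the same length. A packet with $U\le\eta$ is recognized because it is still present after $s(\eta)$ units of service. The length of its copy, which is at least $s(\eta)$, is drawn from the law of $S$ given $U\le\eta$. The virtual input then has the original law. Packets of the first kind leave no later than their copies, and Lemma~\ref{lem:bounded} applies to the second kind. The new design thus has
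\[
L_q\le J+C\eta b^q .
\]

If $q=1$, then $\eta b\to\delta$ as $\eta\downarrow0$. If $q>1$, Hardy's inequality gives
\[
\int_0^1\bar s(\eta)^q\,d\eta\le\Big(\frac q{q-1}\Big)^q\E[S^q]\le CJ .
\]
Hence some $\eta\in[\delta,1)$ has $\eta\bar s(\eta)^q\le CJ/\log(1/\delta)$. For this $\eta$ we also have $\eta(\delta/\eta)^q\le\delta$. In both cases we obtain
\[
L_q\le\kappa_q(r)+C\delta+C/\log(1/\delta).
\]
This estimate is uniform in $r$, so it proves both remaining claims.
\end{IEEEproof}

\subsection{Bounds on the Constants}
\begin{IEEEproof}[Proof of Theorem~\ref{thm:const}]
1) The excess $D_i-S_i$ is the integral, over the stay of packet $i$, of one minus its service rate. Packet $i$ is present throughout $[t_i,t_i+S_i)$. Hence
\[
\sum_{i\le n}(D_i-S_i)\ge\int_0^H(N''(t)-M)^+dt,
\]
where $N''(t)=\#\{i\le n:t_i\le t<t_i+S_i\}$. Without the restriction $i\le n$, this count is Poisson with mean $\lambda\E[\min(S,t)]$, which tends to $\rho$. For $H=(1-\eta)n/\lambda$, the restriction changes the expected integral by $o(1)$. Letting $n\to\infty$ and $\eta\downarrow0$ gives $\lambda L_1\ge\rho+Q(\rho)$. Finally, $L_q\ge L_1^q$.

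2) Lemma~\ref{lem:monupper} gives $\rho c_1\le\tau$. Since $\tau=\rho+Q(\tau)$, part 1 gives
\[
\tau-\rho c_1\le Q(\tau)-Q(\rho)\le(\tau-\rho)\PP[\Poi(\tau)\ge M].
\]

3) Take $\mu=1$ and $S=1$. Route the packets in round robin order and use FCFS at each server. By Lindley's recursion, each waiting time is stochastically at most $\sup_{n\ge1}W_n$, where $W_n=(n-t_{nM})^+$. Therefore
\[
c_q-1\le\sum_{n\ge1}\E[(1+W_n)^q-1].
\]
From $\PP[t_M\le u]=\PP[\Poi(\rho u)\ge M]\le(\rho u)^M/M!$ we get
\[
\E[W_1]=Q(\rho)/\rho,\qquad \E[W_1^2]\le2\rho^M/(M+2)!\,.
\]
So the first term is $qQ(\rho)/\rho+O(\rho^M/(M+2)!)$. The $n$th term is at most $(1+n)^q(e\rho/M)^{nM}$, and the terms with $n\ge2$ sum to $O((e\rho/M)^{2M})$. Both errors are negligible against
\[
Q(\rho)/\rho\sim e^{-\rho}\rho^M/(M+1)!\,.
\]
Part 1 supplies the matching lower bound.
\end{IEEEproof}

\section{The General $M$ Server System}
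\label{sec:general}
We return to renewal generation and prove the rest of Theorem~\ref{thm:main}.

\subsection{Delay Moments and Variance}
To emulate one generation process with another, we let the copies enter at the epochs of a slightly faster simulated process.

\begin{framed}
\begin{lemma}
\label{lem:lag}
Let packets and epochs form independent renewal processes with rates $\lambda_1<\lambda_2$ and finite variances, at least one of them Poisson. Assign the packets, in order, to the first unassigned epoch after their generation. Let packet $i$ wait $Y_i$ for its epoch, which has index $\nu(i)$. Then $n^{-1}\sum_{i\le n}\E[Y_i]$ has a finite limit, and $\nu(n)/n\to\lambda_2/\lambda_1$ in probability. If the epochs are Poisson, then $\sup_i\E[Y_i^q]<\infty$ for every $q\ge1$.
\end{lemma}
\end{framed}
\begin{IEEEproof}
If the epochs are Poisson, the $Y_i$ are the sojourn times of a stable GI/M/1 queue started empty. They increase stochastically to an exponential law~\cite{asmussen}.

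If the packets are Poisson, regard the gap after an assigned epoch as a service, and every other gap as a vacation. The $Y_i$ are then the waiting times of a stable M/G/1 queue with multiple vacations. This sequence is regenerative, and its stationary mean is finite because services and vacations have finite second moments~\cite[Section~3.5.1]{bg}.

In both cases the averages of $\E[Y_i]$ converge, so $\E[Y_n]/n\to0$. The claim about $\nu(n)$ follows from the law of large numbers.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}, part 1]
We show that
\begin{equation}
\label{eq:limit}
\lambda^q(\lambda\eps)^{q-1}T_q(\eps)\to\kappa_q(\rho).
\end{equation}

\emph{Upper bound.}
Fix $\rho'\in(\rho,M)$, and put $\lambda'=\lambda\rho'/\rho$ and $p=p_\eps$. Take a Poisson design at rate $1$ with bounded service time $S^*$ of mean $\rho'$, and let $J$ be its $q$th delay moment.

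Mark each real packet independently with probability $p$. Unmarked packets have service time $0$. Marked packets have the law of $S^*/(\lambda'p)$. The mean service time is then $1/\mu$, and the design is $\eps$-fresh under any policy.

Simulate Poisson epochs of rate $\lambda'$ and assign \emph{all} packets to them, marked or not, as in Lemma~\ref{lem:lag}. The lags $Y_i$ then depend neither on the marks nor on $\eps$. Fill the unused epochs with dummies whose marks and service times have the same law. The marked epochs form a Poisson process of rate $\lambda'p$. On them, emulate the chosen design with time rescaled, so that its $q$th delay moment is $J/(\lambda'p)^q$. (The mark of a packet that leaves at once can be drawn from its conditional law.)

Fix $\eps$ and $\eta>0$. With probability tending to $1$, the copies of the marked packets among the first $n$ lie among the first $(1+\eta)np\lambda'/\lambda$ marked epochs. By Lemma~\ref{lem:bounded} and Cauchy--Schwarz, the complementary event contributes $o(n)$ to $\sum_{i\le n}\E[D_i^q]$. The delay of a marked packet is at most $Y_i$ plus the delay of its copy. Minkowski's inequality, followed by $\eta\downarrow0$, gives
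\[
L_q^{1/q}\le Cp^{1/q}+\Big(\frac{p\lambda'}{\lambda}\cdot\frac{J}{(\lambda'p)^q}\Big)^{1/q},
\]
with $C$ independent of $\eps$. Since $\lambda<\lambda'$, this implies
\[
(\lambda^qp^{q-1}L_q)^{1/q}\le C\lambda p+J^{1/q}.
\]
The upper limit in~\eqref{eq:limit} is thus at most $J$. By Lemma~\ref{lem:cont}, we can let $J\to\kappa_q(\rho)$ as $\rho'\downarrow\rho$.

\emph{Lower bound.}
By the upper bound, it suffices to consider $\eps$-fresh designs with $L_q=O(\eps^{1-q})$. Fix $x>0$, $r_0\in(0,\rho)$, and $\lambda'\in(r_0\mu,\lambda)$. Put $p=\PP[S>x]$. By Lemma~\ref{lem:age}, $p\le\lambda\eps/a_x$ and $\E[S;S\le x]=O(\eps)$. For small $\eps$ we can therefore choose $b>x$ with
\[
r_0\le\lambda'\,\E[\min(S,b);S>x]\le\rho .
\]
When $q>1$ we can take $b=O(1/\eps)$, because
\[
\E[(S-b)^+]\le\E[S^q]/b^{q-1}\le L_q/b^{q-1}.
\]

Consider a real system with Poisson generation of rate $\lambda'p$, whose service times have the law of $\min(S,b)$ given $S>x$. Its load lies in $[r_0,\rho]$. We build a policy for it in three steps.
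\begin{itemize}
\item Give each real packet a copy with the untruncated length. If the real packet reaches $b$, the excess is drawn from its conditional law.
\item Add a Poisson stream of dummies, of rate $\lambda'(1-p)$, with the law of $S$ given $S\le x$. The merged stream is Poisson of rate $\lambda'$, with i.i.d.\ lengths of law $F_S$.
\item Assign the merged stream to the epochs of a simulated renewal process with gaps distributed as $X$. Fill the unused epochs with dummies of law $F_S$, and emulate the $\eps$-fresh design.
\end{itemize}
The virtual system has exactly the law of the original one. The delay of a real packet is at most that of its copy plus $\min(Y,G)$. Here $Y$ is its lag, and $G$ is its bound from Lemma~\ref{lem:bounded} in the real system.

Fix $\eps$ and $\eta\in(0,1)$. With probability tending to $1$, the first $n$ real packets lie among the first $(1+\eta)n/p$ merged packets, and their copies lie among the first $(1+\eta)n\lambda/(\lambda'p)$ epochs. The complementary event is negligible as before.

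Each merged packet is real with probability $p$, independently of the lags. So on the likely event, the expected average of $Y$ over the first $n$ real packets has an upper limit bounded independently of $\eps$. For $q>1$ we use
\[
\min(Y,G)^q\le Y^{1/2}G^{q-1/2}.
\]
By Cauchy--Schwarz, the expected average of the right side is $O(b^{q-1/2})$. For every $q\ge1$, then, the term $\min(Y,G)$ contributes $o(1/\eps)$ in Minkowski's inequality. The $q$th delay moment $L_q'$ of the real system satisfies
\[
(L_q')^{1/q}\le\Big(\frac{\lambda L_q}{\lambda'p}\Big)^{1/q}+o(1/\eps).
\]
On the other hand, $(\lambda'p)^qL_q'\ge\kappa_q(r_0)$. Multiplying by $\lambda'p=O(\eps)$, we find
\[
\kappa_q(r_0)^{1/q}\le\big(\lambda^q(\lambda\eps/a_x)^{q-1}L_q\big)^{1/q}+o(1),
\]
uniformly over the designs considered. Let $\eps\downarrow0$, and then $x\to\infty$ and $r_0\uparrow\rho$. Lemma~\ref{lem:cont} completes the proof of~\eqref{eq:limit}.

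The statement about $V$ follows from $\VarD\le L_2$ and Lemma~\ref{lem:age}(c). Under Poisson generation, $T_1$ is nonincreasing, is at least $c_1/\mu$ by definition, and tends to $c_1/\mu$ as $\eps\downarrow0$. It is therefore constant.
\end{IEEEproof}

\subsection{Delay Tail}
For one server and a fixed light-tailed distribution, FCFS has the best decay rate~\cite{stolyar}. Here we have $M$ servers, and the distribution must be optimized as well.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}, part 3]
\emph{Upper bound.}
We first show that, for any design, $0<\theta<\gamma$ implies
\begin{equation}
\label{eq:phi}
\phi(\theta):=\E[e^{\theta S/M}]\,\E[e^{-\theta X}]\le1 .
\end{equation}
In a block of $m$ consecutive packets, the last one to leave has delay at least $B=\sum(S_i/M-X_i)$, where the sum is over the block. Averaging over disjoint blocks gives
\[
\PP[B>d]\le m\limsup_n\PP[\hat D_n>d].
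\]
Hence $\phi(\theta)^m=\E[e^{\theta B}]\le1+Cm$ for all $m$, which proves~\eqref{eq:phi}.

Fix $z>\zeta$, choose $x$ with $a_xz>\zeta$, and put $\theta=z\lambda^2\eps$. For an $\eps$-fresh design, Lemma~\ref{lem:age} gives $\PP[S>x]\le\bar p:=\lambda\eps/a_x$ and $w:=\E[S;S>x]=1/\mu-O(\eps)$. Use Jensen's inequality on $\{S>x\}$, and the fact that $p(e^{v/p}-1)$ decreases in $p$ for $v>0$. This yields
\[
\E[e^{\theta S/M}]\ge1+\bar p\,\big(e^{\theta w/(M\bar p)}-1\big).
\]
Also $\E[e^{-\theta X}]\ge1-z\lambda\eps$. Uniformly over $\eps$-fresh designs,
\[
\phi(\theta)\ge1+\bar p\,\big(e^{\rho a_xz/M}-1-a_xz-o(1)\big).
\]
This exceeds $1$ for small $\eps$. By~\eqref{eq:phi}, $\Gamma(\eps)\le z\lambda^2\eps$.

\emph{Lower bound.}
Fix $0<z<\zeta$, and put $\theta=z\lambda^2\eps$ and $p=p_\eps$. Let $S=b:=1/(\mu p)$ with probability $p$, and $S=0$ otherwise. Route the packets that do not leave at once in round robin order, and use FCFS at each server. This design is $\eps$-fresh.

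Let $\psi=\E[e^{-\theta X}]=1-z\lambda\eps+o(\eps)$. The gap between two routed packets has transform $p\psi/(1-(1-p)\psi)$, which tends to $1/(1+z)$. Each server sees gaps that are sums of $M$ of these. So the step $\xi$ of its Lindley recursion satisfies
\[
\E[e^{\theta\xi}]\to e^{\rho z}(1+z)^{-M}<1 .
\]
For small $\eps$, Kingman's inequality~\cite{kingman} bounds the probability of waiting longer than $d$ by $e^{-\theta d}$. Thus $\Gamma(\eps)\ge z\lambda^2\eps$.
\end{IEEEproof}

\section{Conclusion}
\label{sec:conclusion}
We determined how delay scales near the minimum age in a preemptive $M$ server system. The delay moments and the variance reduce to a Poisson problem with no age constraint. The tail decay rate over all policies, and the mean delay over monotone policies, are given by scalar equations.

The exact values of $c_q$ for $M\ge2$ remain open. The gains from non-monotone scheduling in~\cite{sek} suggest that $c_1<\tau/\rho$ in that case. We have not proved this, although Theorem~\ref{thm:const} limits the possible gap. It would also be useful to know the moment constants when a packet must stay on one server.

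\appendix

\subsection{Proof of Lemma~\ref{lem:age}}
\label{app:age}
We use the standard fact that the time since the last renewal, for gaps distributed as $Z$, has long-run expected average $\E[Z^2]/(2\E[Z])$.

(a) Let $p=\PP[S>0]$. The age is at most the time since the last packet with $S=0$. The gap $Z$ between such packets is a geometric sum of copies of $X$, with
\[
\E[Z]=\frac1{\lambda(1-p)},\quad
\E[Z^2]=\frac{\E[X^2]}{1-p}+\frac{2p}{\lambda^2(1-p)^2}.
\]
Thus $\Aave\le A_{\min}+p/(\lambda(1-p))\le A_{\min}+\eps$.

(b) On $[t_i,t_{i+1})$ we have $A(t)\ge t-t_i$. Until packet $i$ leaves, we even have $A(t)\ge t-t_i+X_{i-1}$ on this interval. The term $t-t_i$ averages to $A_{\min}$. Integrate up to $H=(1+\eta)n/\lambda$. The event $t_{n+1}>H$ has vanishing probability, and the products $X_{i-1}X_i$ are uniformly integrable. Letting $n\to\infty$ and $\eta\downarrow0$, we get
\begin{equation}
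\label{eq:excess}
\limsup_n\frac1n\sum_{i\le n}\E[X_{i-1}\min(D_i,X_i)]\le\frac\eps\lambda .
\end{equation}
Since $D_i\ge S_i$, this gives $\E[\min(S,X)]\le\eps$, a bound that also underlies the proofs in~\cite{TM}. Both claims now follow from
\[
\min(S,X)\ge\min(S/x,1)\min(X,x).
\]

(c) For $\eps<1$, \eqref{eq:excess} and Markov's inequality give
\[
\limsup_n\PP[\hat D_n>1]\le2\PP[X<\eps^{1/4}]+\sqrt\eps/\lambda ,
\]
which tends to $0$ with $\eps$. By Cauchy--Schwarz,
\[
(\E[\hat D_n])^2\le2+2\,\PP[\hat D_n>1]\,\E[\hat D_n^2].
\]
Subtracting this from $\E[\hat D_n^2]$ proves the claim.

\subsection{Proof of Lemma~\ref{lem:bounded}}
\label{app:bounded}
We use a work comparison of the kind used in~\cite{srptk}. Put $c=(M+r_1)/2$ and
\[
R_i=\sup_{j\le i\le l}\Big(\sum_{k=j}^lS_k-c(t_l-t_j)\Big).
\]
Let $j\le i$ be the last packet that finds fewer than $M$ others on entering. The earlier work present at $t_j$ is at most $(M-1)b$, and $N\ge M$ throughout $[t_j,t_i)$. While packet $i$ is present and $N<M$, it is served at rate $1$. This lasts for at most $b$ time units. So, if packet $i$ is present at time $t$, comparing the work done with the work available gives
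\[
M(t-t_j-b)\le(M-1)b+R_i+c(t-t_j).
\]
Hence $D_i\le(2Mb+R_i)/(M-c)$, whatever the starting time. Resetting two service times changes $R_i$ by at most $2b$, so we take
\[
G_i=\big((2M+2)b+R_i\big)/(M-c).
\]

Now $R_i$ is at most $b$ plus the maxima of two random walks with steps distributed as $S-cX$. From $e^{\theta S/b}\le1+(e^\theta-1)S/b$ and $e^{-y}\le1-y+y^2/2$ for $y\ge0$, we obtain
\begin{multline*}
\lambda b\,\log\E[e^{\theta(S-cX)/b}]\\
\le(e^\theta-1)r_1-\theta c+\frac{\theta^2c^2\lambda^2\E[X^2]}{2r_0}.
\end{multline*}
The right side is negative for a small $\theta>0$ that depends only on the stated parameters. By the supermartingale maximal inequality, each maximum exceeds $bu$ with probability at most $e^{-\theta u}$. This proves the tail bound.

\subsection{A Criterion for Monotonicity}
\label{app:mon}
Suppose that a policy has the following three properties.
\begin{itemize}
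\item The rate of a packet is determined by the generation order and attained services of the packets present.
\item That rate does not increase when another packet is added, or when another packet's attained service is reduced.
\item The rates are right-continuous step functions of time.
\end{itemize}
These hold for the four policies named in Section~\ref{sec:model} and for the multilevel policy of Lemma~\ref{lem:monupper}. We show that they imply monotonicity.

Run the policy on an input and on an enlarged input. We claim that every packet present in the first system is present in the second, with no more attained service. If the claim holds before time $t$, it holds at $t$ by continuity of attained service.

Suppose that it holds at $t$. A packet whose attained service is strictly smaller in the second system keeps this property for a short time. A packet with equal attained services has no larger rate in the second system, and the rates stay constant for a short time. So the claim holds on an interval beyond $t$, and there is no first time at which it fails. Hence no packet leaves the second system earlier than the first.

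\end{document}
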